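\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Deconvolution on tree-like graphs at constant separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how far the guarantees for identifying the terms in a sum of heat kernels can be extended on $(q+1)$-regular graphs, $q\ge 2$. Suppose there is no cycle within distance $12\rho$ of a source, where $\rho$ is large, there are at most $q^{\rho/2}$ sources, and the time parameters are at most $\rho/(20(q+1))$. We show that a constant separation of the sources then lets $\ell^1$-minimization recover the terms, with an error that is optimal up to an absolute factor. The time parameters may vary from source to source and need not be known. For $q\ge 64$, separation three suffices, while at separation two every method loses a factor exponential in time. Further examples show that, for fixed degree, the bounds on the time and on the logarithm of the number of sources have the right order.
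\end{abstract}

\maketitle

\section{Introduction}

In sparse deconvolution, one tries to split a blurred and noisy signal into the contributions of a few point sources. In Euclidean space, guarantees for sources of arbitrary sign ask for a separation proportional to the width of the blur \cite{CFG,BLPF}, and a condition of this kind is necessary for stability \cite{Donoho,Moitra}. For heat kernels at time $t$, this is a separation of order $\sqrt t$. On graphs, $\ell^1$-methods have been used to locate heat sources \cite{PBV}, and convex programs have been analyzed for an unknown filter shared by all sources \cite{SMMR,YM}. The work closest to ours is that of Bodmann and May \cite{BM}, who give geometric conditions for recovery on general weighted graphs. For unit weights and degree $\kappa$, their conditions force $t<1/(2e\sqrt\kappa)$, however far apart the sources are. They also allow $J$ sources with different time parameters, provided these are known and bounded by a number $T$ with $e^{T\|\Delta\|}-1\le 1/(4\sqrt J)$.

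It is natural to expect that the Euclidean relation between separation and time is the best one can reach. We show that on regular graphs without short cycles, the separation need not grow at all over a wide range of times and sparsity levels, and we find the limits of this range.

We observe
\begin{equation}\label{eq:model}
f=\sum_{v\in S} f_v+\omega,\qquad f_v=g(v)\,e^{t_v\Delta}\delta_v,\qquad \|\omega\|_2\le\epsilon,
\end{equation}
where $g$ has support $S$ of size $J$ and $0\le t_v\le T$. We put $f_x=0$ for $x\notin S$. For a known common time parameter, we use the program of \cite{BM} and keep its name.

\begin{definition}
A function $\hat g$ solves (LP) if it minimizes $\|\hat g\|_1$ subject to $\|e^{t\Delta}\hat g-f\|_2\le\epsilon$.
\end{definition}

When the time parameters are unknown, we let the program choose among all heat kernels.

\begin{definition}
Let $k_{x,t}=e^{t\Delta}\delta_x/\|e^{t\Delta}\delta_x\|_2$. A family $(\hat\nu_x)_{x\in V}$ of signed measures on $[0,T]$ solves (LP$^*$) if it minimizes the total variation $\sum_x\|\hat\nu_x\|$ subject to
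$$
\Big\|\sum_{x\in V}\hat f_x-f\Big\|_2\le\epsilon,\qquad\text{where } \hat f_x=\int k_{x,t}\,d\hat\nu_x(t).
$$
\end{definition}

Let the graph be regular of degree $\kappa=q+1\ge3$, and let $\rho$ exceed an absolute constant. Assume that the balls of radius $12\rho$ about the sources are trees, that $J\le q^{\rho/2}$, and that $\kappa T\le\rho/20$. Our main result, Theorem~\ref{thm:main}, states that every solution of (LP$^*$) satisfies
$$
\sum_{x\in V}\|\hat f_x-f_x\|_2\le 230\sqrt J\,\epsilon
$$
as soon as the sources are separated by an absolute constant. Separation three is enough if $q\ge64$. No method can guarantee less than $\sqrt J\epsilon$, even if it is given the positions and the times. We prove corresponding bounds for (LP) and for arbitrary unknown radial kernels of radius $\rho$. On graphs with $N$ vertices, fixed degree and girth of order $\log N$, this covers a fixed power of $N$ sources and times of order $\log N$.

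We complement the result with lower bounds that hold even for a known common time.
\begin{itemize}
\item At separation two, in the same range of parameters, every method can be made to lose a factor exponential in $\sqrt q\,t$. So three is the exact threshold for $q\ge64$.
\item On some graphs of girth at least $\gamma$, a set of at most $8q^\gamma$ sources brings back the Euclidean resolution limit, up to a logarithm.
\item On Ramanujan graphs of fixed degree, the time cannot exceed a multiple of $\log N$.
\item Dual certificates of the form used in \cite{BM} require a separation proportional to $\sqrt q\,t$, in the same range in which (LP) succeeds at constant separation.
\end{itemize}

We now explain the construction of our certificate. On a regular tree, two radial functions of unit norm with centers at distance $r$ have inner product at most $(r+1)q^{-r/2}$, whatever their widths. This is not summable over a separated set, which may have of order $q^r$ points at distance $r$ from a given vertex. We therefore subtract from the kernel at each source an average of kernels at nearby vertices, so that the difference vanishes on an entire branch of the tree. If all these branches point toward a common root, each vertex is influenced only by sources near its path to the root, and the sum converges. A finite regular graph has no such root. The combinatorial part of the proof shows that the branches can still be chosen well if $J$ is at most a small exponential in $\rho$.

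Several ingredients are borrowed. Approximate dual certificates are due to Gross \cite{Gross} and Cand\`es and Plan \cite{CP}. The cancellation on a branch underlies the usual decomposition of tree Laplacians \cite{NS}. Brooks and Lindenstrauss \cite{BL} used spherical functions on graphs of large girth, and our count of non-backtracking paths is a variant of the Moore bound \cite{AHL}.

Section~\ref{sec:prelim} collects notation and facts about trees, and Section~\ref{sec:cert} constructs the certificate. We apply it to a common time in Section~\ref{sec:noisy} and to unknown kernels and times in Section~\ref{sec:general}. The lower bounds are in Section~\ref{sec:limits}.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a finite connected simple graph, regular of degree $\kappa=q+1\ge3$, with adjacency operator $A$ and Laplacian $\Delta=A-\kappa I$. Functions are real, and the distance $d$ counts edges. As in \cite{BM}, $\mathcal G_{J,D}$ denotes the sets of at most $J$ vertices with mutual distances at least $D$, and $\Gamma_{J,D}$ denotes the functions supported on such a set.

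We set $m=2$ if $q\ge64$. For $q<64$, we let $m$ be a large absolute constant, fixed in the proof of Theorem~\ref{thm:cert}. We put
$$D_q=2m-1.$$
Throughout, $\rho\ge 2m$ is an integer larger than a sufficiently large absolute constant. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\begin{definition}
A nonempty set $S\subset V$ of size $J$ is \emph{admissible} if $S\in\mathcal G_{J,D_q}$, $J\le q^{\rho/2}$, and the ball of radius $12\rho$ about each $v\in S$ induces a tree.
\end{definition}

Let $\mathbb T$ be the $(q+1)$-regular tree, the universal cover of $G$. Its spectral measure is
$$
d\mu(\lambda)=\frac{q(q+1)}{(q+1)^2-\lambda^2}\cdot\frac{\sqrt{4q-\lambda^2}}{2\pi q}\,d\lambda,\qquad |\lambda|\le2\sqrt q .
$$
The first factor lies in $[2/3,6]$, and the second is the semicircle density. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$ and $\mathcal P_\rho$ for the polynomials of degree at most $\rho$. The spherical functions are the polynomials given by $\phi_0=1$, $\phi_1=\lambda/(q+1)$ and $\lambda\phi_r=\phi_{r-1}+q\phi_{r+1}$.

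\begin{lemma}[{\cite[Chapter II]{FN}}]\label{lem:tree}
The following hold on $\mathbb T$.
\begin{enumerate}[label=(\roman*)]
\item For every polynomial $p$, $\langle p(A)\delta_x,\delta_y\rangle=\int p\,\phi_{d(x,y)}\,d\mu$.
\item For $|\lambda|\le2\sqrt q$, we have $|\phi_r(\lambda)|\le\Xi(r):=\phi_r(2\sqrt q)=\big(1+\frac{q-1}{q+1}r\big)q^{-r/2}$.
\item The average of $\Xi(d(x,\cdot))$ over the sphere of radius $j$ about $y$ is $\Xi(j)\,\Xi(d(x,y))$.
\end{enumerate}
\end{lemma}

Note that $\Xi(r)\le\Xi(1)\le 2\sqrt2/3$ for $r\ge1$. If the ball of radius $\deg p$ about $x\in V$ is a tree, then (i) gives $\|p(A)\delta_x\|_2=\|p\|_\mu$ in $G$ as well.

To pass from polynomials to heat kernels, we truncate the exponential series. Let
$$
\tau=4\,(e^{1/5}/2)^\rho q^{-\rho/2}.
$$
For $J\le q^{\rho/2}$, the product $J\tau$ tends to zero as $\rho\to\infty$, uniformly in $q$.

\begin{lemma}\label{lem:tail}
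Let $0\le\kappa t\le\rho/20$, and let $z$ be a square-summable function on $G$ or $\mathbb T$ with $\|A^\rho z\|_2\le M(2\sqrt q)^\rho$. Then for $j\in\{0,1,2\}$,
$$
\Big\|\sum_{i>\rho-j}\frac{t^i}{i!}A^{i+j}z\Big\|_2\le\kappa^j\tau M .
$$
\end{lemma}

\begin{proof}
Since $\|A\|\le\kappa$, each term has $\|A^{i+j}z\|_2\le\kappa^{i+j}2^\rho q^{-\rho/2}M$. Moreover,
$\sum_{i\ge\rho-1}(\kappa t)^i/i!\le4^{1-\rho}e^{4\kappa t}\le 4^{1-\rho}e^{\rho/5}$.
\end{proof}

We write $u_{x,t}=e^{tA}\delta_x=e^{\kappa t}e^{t\Delta}\delta_x$, and let $p_t\in\mathcal P_\rho$ be the Taylor polynomial of $e^{t\lambda}$ of degree $\rho$. Closed walks in $\mathbb T$ from a fixed vertex project injectively to closed walks in $G$, so $\langle A^i\delta_x,\delta_x\rangle\ge\int\lambda^id\mu\ge0$. Comparing power series gives, for every $x\in V$ and $t\ge0$,
\begin{equation}\label{eq:norms}
1\le\|p_t\|_\mu\le\|e^{t\lambda}\|_\mu\le\|u_{x,t}\|_2 .
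\end{equation}

\section{Construction of Approximate Dual Certificates}\label{sec:cert}

Let $S$ be admissible. If $v\in S$ and $m\le d(v,x)\le3\rho$, there is a unique geodesic from $v$ to $x$. We denote its vertex at distance $m$ from $v$ by $\pi_x(v)$. The first step is to choose, for each source, the branch on which its contribution will vanish.

\begin{lemma}\label{lem:directions}
One can assign to each $v\in S$ a vertex $\pi(v)$ at distance $m$ from $v$ such that for all $x\in V$ and $m\le r\le3\rho$,
$$
\big|\{v\in S:\ d(v,x)=r,\ \pi_x(v)\ne\pi(v)\}\big|\le1+q^{r/6}.
$$
\end{lemma}

\begin{proof}
Consider pairs $(x,r)$ with $x\in V$ and $m\le r\le3\rho$. We say that $(x,r)$ contains $v\in S$ if $d(v,x)=r$. Given a family $\mathcal F$ of pairs, we call $v$ \emph{contested} if it is contained in two pairs $(x,r),(x',r')\in\mathcal F$ with $\pi_x(v)\ne\pi_{x'}(v)$. We claim that every nonempty family has a pair $(x,r)$ containing at most $1+q^{r/6}$ contested vertices.

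The claim implies the lemma. Start with the family of all pairs and repeatedly remove a pair $(x,r)$ given by the claim. Just before removing it, set $\pi(v)=\pi_x(v)$ for each uncontested $v$ that it contains. This never changes an earlier assignment, because at the time of that assignment $v$ was uncontested and $(x,r)$ was in the family. At the end, choose the unassigned values arbitrarily. For each pair, only the vertices contested at its removal can have $\pi_x(v)\neq\pi(v)$.

Suppose the claim fails for $\mathcal F$. We generate a random sequence of contested vertices. Fix a contested $v_0$ and a pair $(x_1,r_1)\in\mathcal F$ containing it. Given $v_{i-1}$ and $(x_i,r_i)$, choose $v_i$ uniformly among the contested vertices other than $v_{i-1}$ in this pair. There are more than $q^{r_i/6}$ choices. Since $v_i$ is contested, we can then select, by a fixed rule, a pair $(x_{i+1},r_{i+1})\in\mathcal F$ containing $v_i$ with
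\begin{equation}\label{eq:turn}
\pi_{x_{i+1}}(v_i)\ne\pi_{x_i}(v_i).
\end{equation}
Stop at the first $v_n$ with $r_1+\dots+r_n\ge3\rho$. This sum is then less than $6\rho$. Each outcome has probability less than $q^{-\rho/2}$, so there are more than $q^{\rho/2}$ outcomes. We show that their endpoints $v_n$ are distinct, which contradicts $|S|\le q^{\rho/2}$.

Fix a lift of $v_0$ to $\mathbb T$, and lift the walk that follows geodesics through $v_0,x_1,v_1,x_2,\dots,v_n$. We use the same letters for the lifts. Both $v_{i-1}$ and $v_i$ are at distance $r_i$ from $x_i$, so the geodesic $[v_{i-1},v_i]$ has even length at most $2r_i$. By separation its length is at least $2m-1$, hence at least $2m$. Its first half lies on $[v_{i-1},x_i]$ and its second half on $[x_i,v_i]$. In particular, it passes through $\pi_{x_i}(v_{i-1})$ and $\pi_{x_i}(v_i)$.

By \eqref{eq:turn}, two consecutive geodesics $[v_{i-1},v_i]$ and $[v_i,v_{i+1}]$ share at most $m-1$ edges. Deleting the shared edges from the concatenation therefore leaves a non-backtracking path, which is $[v_0,v_n]$. This path still traverses the $m$-th last edge of each $[v_{i-1},v_i]$. That edge points away from $x_i$ and ends at the vertex $y_i\in[x_i,v_i]$ with $d(y_i,v_i)=m-1$. Consequently $y_i$ lies on $[x_i,v_n]$.

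Now take two outcomes, and let $i$ be the first index at which they differ. They have the same $r_i$ and the same lift $x_i$. Since $d(v_i,v_i')>2m-2$, the vertices $y_i$ and $y_i'$ are distinct. They are at the same distance from $x_i$, so the two endpoints are distinct in $\mathbb T$. Both endpoints lie within distance $12\rho$ of $v_0$, and the covering map is injective on that ball. Hence they are distinct in $G$.
\end{proof}

The next theorem provides one vector that serves as a certificate for all radial kernels at once.

\begin{theorem}\label{thm:cert}
There are $\alpha,\beta\ge0$ with $\alpha+\beta\le19/20$ for which the following holds. Let $S$ be admissible, and let $\sigma_v\in\mathcal P_\rho$ satisfy $\|\sigma_v\|_\mu=1$ for each $v\in S$. Then there are $a\in\ell^2(V)$ and polynomials $(h_x)_{x\in V}$ with
\begin{equation}\label{eq:repr}
\langle p(A)\delta_x,a\rangle=\int p\,h_x\,d\mu\qquad\text{for all } x\in V,\ p\in\mathcal P_\rho,
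\end{equation}
such that
\begin{enumerate}[label=(\roman*)]
\item $\|h_v-\sigma_v\|_\mu\le\alpha$ for $v\in S$,
\item $\|h_x\|_\mu\le\beta$ for $x\notin S$,
\item $\|a\|_2\le\sqrt{2J}$ and $\|A^\rho a\|_2\le2J(2\sqrt q)^\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\pi$ by Lemma~\ref{lem:directions}. For $v\in S$, let $o_v$ be the vertex just before $\pi(v)$ on the geodesic from $v$. Let $C_v$ consist of the vertices at distance $m-1$ from $o_v$ in the $q-1$ branches at $o_v$ that contain neither $v$ nor $\pi(v)$. These vertices are at distance $2m-2$ from $v$, so they are not in $S$. Define
$$
b_v=\delta_v-\frac1{|C_v|}\sum_{y\in C_v}\delta_y,\qquad a=\sum_{v\in S}\sigma_v(A)b_v .
$$
For $d(v,x)\le3\rho$, define the polynomial
$$
\psi_{v,x}=\phi_{d(x,v)}-\frac1{|C_v|}\sum_{y\in C_v}\phi_{d(x,y)},
$$
and otherwise let $\psi_{v,x}=0$. Put $h_x=\sum_{v\in S}\sigma_v\psi_{v,x}$.

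For $p\in\mathcal P_\rho$, we have $\langle p(A)\delta_x,\sigma_v(A)b_v\rangle=\int p\,\sigma_v\psi_{v,x}\,d\mu$. If $d(v,x)\le3\rho$, this follows from Lemma~\ref{lem:tree}(i), since all walks and geodesics involved stay in the tree about $v$. Otherwise $x$ is farther than $2\rho$ from the support of $b_v$, and both sides vanish. This proves \eqref{eq:repr}.

If $\pi_x(v)=\pi(v)$, then $d(x,y)=d(x,v)$ for every $y\in C_v$, and so $\psi_{v,x}=0$. Thus at most $1+q^{r/6}$ sources at distance $r\ge m$ from $x$ contribute to $h_x$. By separation, at most one source is at distance less than $m$. The norm of each contribution is at most the maximum of $|\psi_{v,x}|$ on $[-2\sqrt q,2\sqrt q]$. We now bound this maximum in terms of $r=d(v,x)$.

First let $q\ge64$, so $m=2$. The differences $\phi_r-\phi_{r+2}$ obey the same recurrence as $\phi_r$, and $q(\phi_1-\phi_3)=\lambda(1-\phi_2)$. Hence
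$$
\phi_r-\phi_{r+2}=(1-\phi_2)\,q^{-r/2}\,U_r\big(\lambda/(2\sqrt q)\big),
$$
where $U_r$ is the Chebyshev polynomial of the second kind. Here $|U_r|\le r+1$ and $-1/q\le\phi_2\le3/q$. If $x$ is in the branch at $o_v$ containing $v$, then $\psi_{v,x}=\phi_r-\phi_{r+2}$. If it is in a branch containing a point of $C_v$, then $\psi_{v,x}=(\phi_r-\phi_{r-2})/(q-1)$. In the remaining cases $\psi_{v,x}=0$. Therefore
$$
|\psi_{v,x}|\le\frac{q+1}{q-1}(r+1)q^{-r/2},\qquad|\psi_{v,v}-1|\le\frac3q .
$$
Since $(1+q^{r/6})q^{-r/2}\le8^{-r}+4^{-r}$, properties (i) and (ii) hold with
\begin{align*}
\alpha&=\frac3{64}+\frac{65}{63}\sum_{r\ge3}(r+1)(8^{-r}+4^{-r})<0.16,\\
\beta&=\frac{65}{63}\Big(\frac14+\sum_{r\ge2}(r+1)(8^{-r}+4^{-r})\Big)<0.61 .
\end{align*}

Next let $q<64$. The set $C_v$ makes up at least a third of the sphere of radius $m-1$ about $o_v$. By Lemma~\ref{lem:tree}(ii), (iii) and the bound $\Xi(j)\le Cq^{-j/3}$,
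$$
|\psi_{v,x}-\phi_r|\le3\,\Xi(m-1)\,\Xi(d(x,o_v))\le Cq^{-\max(r,m-1)/3}\qquad(r\le3\rho).
$$
The sources at distance at least $m$ thus contribute a total of at most
$$C\sum_{r\ge m}(1+q^{r/6})q^{-r/3}\le C2^{-m/6}.$$
A source at distance $r<m$ contributes $\sigma_v\phi_r$, up to an error of norm at most $C2^{-m/3}$. So (i) and (ii) hold with $\alpha=C2^{-m/6}$ and $\beta=2\sqrt2/3+C2^{-m/6}$. As $2\sqrt2/3<19/20$, we can fix $m$ so that $\alpha+\beta\le19/20$.

Finally, \eqref{eq:repr} with $p=\sigma_v$ gives
$$
\|a\|_2^2=\sum_{v\in S}\sum_yb_v(y)\int\sigma_vh_y\,d\mu\le J(1+\alpha+\beta)\le2J .
$$
The second bound in (iii) follows from $\|b_v\|_1=2$ and $\|A^\rho\sigma_v(A)\delta_y\|_2=\|\lambda^\rho\sigma_v\|_\mu\le(2\sqrt q)^\rho$ for $y$ in the support of $b_v$.
\end{proof}

By (iii) and Lemma~\ref{lem:tail}, the certificate satisfies
\begin{equation}\label{eq:heatcert}
\Big|\langle u_{x,t},a\rangle-\int p_t\,h_x\,d\mu\Big|\le2J\tau\qquad\text{for all }x\in V,\ 0\le\kappa t\le\rho/20 .
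\end{equation}

\section{Recovery with Noisy Measurements}\label{sec:noisy}

We first apply the certificate to a known common time.

\begin{theorem}\label{thm:common}
Let $g$ have admissible support $S$ of size $J$, let $\kappa t\le\rho/20$, and let $f=e^{t\Delta}g+\omega$ with $\|\omega\|_2\le\epsilon$. Then every solution $\hat g$ of (LP) satisfies, for each $v\in S$,
$$
\|\hat g-g\|_1\le\frac{230\sqrt J\,\epsilon}{\|e^{t\Delta}\delta_v\|_2}.
$$
\end{theorem}

\begin{proof}
Let $z=\hat g-g$, $X=\sum_{v\in S}|z(v)|$ and $Y=\sum_{x\notin S}|z(x)|$. Since $g$ is feasible, $Y\le X$ and $\|e^{tA}z\|_2\le2\epsilon e^{\kappa t}$. Put $n=\|p_t\|_\mu\ge1$, and apply Theorem~\ref{thm:cert} with $\sigma_v=\pm p_t/n$, taking the sign of $z(v)$. By \eqref{eq:heatcert},
$$
2\epsilon e^{\kappa t}\sqrt{2J}\ge\sum_xz(x)\langle u_{x,t},a\rangle\ge\big((1-\alpha)n-2J\tau\big)X-(\beta n+2J\tau)Y\ge\frac{nX}{40},
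$$
because $\rho$ is large. Thus $\|z\|_1\le2X\le160\sqrt{2J}\,\epsilon e^{\kappa t}/n$. To finish, Lemma~\ref{lem:tail} gives $e^{\kappa t}\|e^{t\Delta}\delta_v\|_2\le n+\tau\le1.01\,n$.
\end{proof}

The denominator decays exponentially in $t$. This reflects the decay of the signal itself, and Proposition~\ref{prop:oracle} shows that it cannot be avoided.

\section{Recovery for More General Signal Models}\label{sec:general}

\subsection{Unknown radial kernels}

If $v$ belongs to an admissible set, the functions $p(A)\delta_v$ with $p\in\mathcal P_\rho$ are exactly those that depend only on the distance to $v$ and vanish beyond distance $\rho$. A sum of such functions can be decomposed with no further knowledge of their shapes.

\begin{theorem}\label{thm:radial}
Let $S$ be admissible, and let $g_x\in\mathcal P_\rho$ with $g_x=0$ for $x\notin S$. Let $f=\sum_xg_x(A)\delta_x+\omega$ with $\|\omega\|_2\le\epsilon$. If the polynomials $\hat g_x\in\mathcal P_\rho$ minimize $\sum_x\|\hat g_x\|_\mu$ subject to $\|\sum_x\hat g_x(A)\delta_x-f\|_2\le\epsilon$, then
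$$
\sum_{x\in V}\|\hat g_x-g_x\|_\mu\le114\sqrt J\,\epsilon .
$$
\end{theorem}

\begin{proof}
Let $z_x=\hat g_x-g_x$, and let $X$ and $Y$ be the sums of $\|z_x\|_\mu$ over $S$ and over its complement. Minimality gives $Y\le X$. Choose unit polynomials $\sigma_v$ with $z_v=\|z_v\|_\mu\sigma_v$. By Theorem~\ref{thm:cert},
$$
2\epsilon\sqrt{2J}\ge\sum_x\langle z_x(A)\delta_x,a\rangle\ge(1-\alpha)X-\beta Y\ge X/20 .
$$
Hence $X+Y\le80\sqrt{2J}\,\epsilon$.
\end{proof}

\subsection{Unknown, spatially dependent time parameters}

A heat kernel on $G$ is close to a radial function. In a combination of kernels at different times, however, the radial parts may nearly cancel. The next lemma controls the non-radial part in this situation.

\begin{lemma}\label{lem:times}
Let $v$ belong to an admissible set, let $\kappa T\le\rho/20$, and let $t_0\in[0,T]$. Write $k_t=k_{v,t}$, and let $\Theta$ be the orthogonal projection onto the orthogonal complement of $\{p(A)\delta_v:p\in\mathcal P_\rho\}$. Then
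\begin{equation}\label{eq:curved}
1-\langle k_t,k_{t_0}\rangle\ge\tfrac12e^{-4\kappa T}(t-t_0)^2\qquad(0\le t\le T).
\end{equation}
Moreover, if $w=\int k_t\,d\nu(t)-\xi k_{t_0}$ for a signed measure $\nu$ on $[0,T]$ and a number $\xi$, then
$$
\|\Theta w\|_2\le\tau'\Big(\|w\|_2+\int\big(1-\langle k_t,k_{t_0}\rangle\big)\,d|\nu|(t)\Big),\qquad\tau'=3\kappa^3e^{6\kappa T}\tau .
$$
\end{lemma}

\begin{proof}
Write $u_t=u_{v,t}$, so that $1\le\|u_t\|_2\le e^{\kappa T}$. For $t>t'$ and any number $\eta$,
$$
\|u_t-\eta u_{t'}\|_2\ge e^{-\kappa T}\|u_{t-t'}-\eta\delta_v\|_2\ge e^{-\kappa T}(t-t'),
$$
as one sees by evaluating at a neighbor of $v$. Thus $\|k_t-k_{t'}\|_2\ge e^{-2\kappa T}|t-t'|$, which gives \eqref{eq:curved}.

By Lemma~\ref{lem:tail}, $\|\Theta A^ju_t\|_2\le\kappa^j\tau$ for $j\le2$. Let $Q$ be the orthogonal projection onto the span of $u_{t_0}$ and $Au_{t_0}$. Since $\|(\eta_0+\eta_1A)u_{t_0}\|_2\ge e^{-\kappa T}(\eta_0^2+\eta_1^2)^{1/2}$, we get
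$$\|\Theta Q\|\le2\kappa e^{\kappa T}\tau\le\tau'.$$
By Taylor's formula, the remainder $R=u_t-u_{t_0}-(t-t_0)Au_{t_0}$ satisfies
$$
\|R\|_2\le\tfrac12\kappa^2e^{\kappa T}(t-t_0)^2,\qquad\|\Theta R\|_2\le\tfrac12\kappa^2\tau(t-t_0)^2 .
$$
Using $(I-Q)u_t=(I-Q)R$ and \eqref{eq:curved}, we obtain
$$
\|\Theta(I-Q)k_t\|_2\le\|\Theta R\|_2+\|\Theta Q\|\,\|R\|_2\le\tau'\big(1-\langle k_t,k_{t_0}\rangle\big).
$$
The claim follows from $\Theta w=\Theta Qw+\int\Theta(I-Q)k_t\,d\nu(t)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $f$ be as in \eqref{eq:model}, where $S$ is admissible, $\kappa T\le\rho/20$, and the times $t_v\in[0,T]$ are arbitrary. Then every solution of (LP$^*$) satisfies
$$
\sum_{x\in V}\|\hat f_x-f_x\|_2\le230\sqrt J\,\epsilon .
$$
If $\epsilon=0$, the solution is unique. It has $\hat\nu_x=0$ for $x\notin S$, and for $v\in S$ the measure $\hat\nu_v$ is the point mass at $t_v$ with weight $g(v)\|e^{t_v\Delta}\delta_v\|_2$.
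\end{theorem}

\begin{proof}
For $v\in S$, let $w_v=\hat f_v-f_v$ and $e_v=\int(1-\langle k_{v,t},k_{v,t_v}\rangle)\,d|\hat\nu_v|(t)\ge0$. Put
$$X=\sum_{v\in S}\|w_v\|_2,\qquad Y=\sum_{x\notin S}\|\hat\nu_x\|.$$
Heat kernels are nonnegative, so
$$
\|\hat\nu_v\|-e_v\ge|\langle\hat f_v,k_{v,t_v}\rangle|\ge\|f_v\|_2-\|w_v\|_2 .
$$
The point masses in the statement are feasible and have total variation $\sum_v\|f_v\|_2$. Minimality therefore gives
\begin{equation}\label{eq:cone}
Y+\sum_{v\in S}e_v\le X .
\end{equation}

Let $\Theta_v$ be the projection from Lemma~\ref{lem:times}. Choose unit polynomials $\sigma_v\in\mathcal P_\rho$ such that $(I-\Theta_v)w_v$ is a nonnegative multiple of $\sigma_v(A)\delta_v$, and let $a$ be given by Theorem~\ref{thm:cert}. For $v\in S$,
\begin{align*}
\langle w_v,a\rangle&\ge(1-\alpha)\|(I-\Theta_v)w_v\|_2-\sqrt{2J}\,\|\Theta_vw_v\|_2\\
&\ge(1-\alpha)\|w_v\|_2-(1+\sqrt{2J})\,\tau'\,(\|w_v\|_2+e_v).
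\end{align*}
For $x\notin S$, \eqref{eq:norms} and \eqref{eq:heatcert} give $|\langle k_{x,t},a\rangle|\le\beta+2J\tau$ for all $t\le T$. Summing over the vertices and using \eqref{eq:cone},
$$
2\epsilon\sqrt{2J}\ge\Big\langle\sum_x(\hat f_x-f_x),a\Big\rangle\ge\Big(\frac1{20}-2J\tau-2(1+\sqrt{2J})\tau'\Big)X .
$$
We have $\sqrt J\tau'\le12\kappa^3q^{-\rho/4}(\sqrt e/2)^\rho$, which tends to zero as $\rho\to\infty$, uniformly in $q$. So the right-hand side is at least $X/40$, and the total error is at most $X+Y\le160\sqrt{2J}\,\epsilon$.

If $\epsilon=0$, then $X=0$, and \eqref{eq:cone} shows that $Y$ and all $e_v$ vanish. By \eqref{eq:curved}, each $\hat\nu_v$ is concentrated at $t_v$. Its weight is determined by $w_v=0$.
\end{proof}

The hypotheses hold on explicit graphs and on typical ones. For each prime $q\equiv1\pmod4$, Lubotzky, Phillips and Sarnak \cite{LPS} constructed connected $(q+1)$-regular Ramanujan graphs with arbitrarily many vertices $N$ and girth at least $\frac23\log_qN$. All their adjacency eigenvalues other than $q+1$ are at most $2\sqrt q$.

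\begin{corollary}
Fix $q$, let $N$ be large, and put $\rho=\lfloor\frac1{50}\log_qN\rfloor$. On the graphs of \cite{LPS}, Theorems~\ref{thm:common}, \ref{thm:radial} and \ref{thm:main} apply to all $D_q$-separated sets of at most $N^{1/120}$ sources and all times up to $\log_qN/(1200\kappa)$. On a uniformly random $(q+1)$-regular graph, with probability tending to one, the same holds for all such sets that avoid an exceptional set of at most $\sqrt N$ vertices.
\end{corollary}

\begin{proof}
We have $\rho\ge\frac1{60}\log_qN$, and in the first case the girth exceeds $25\rho$. For the second case, expose the ball of radius $12\rho$ about a vertex in the configuration model. With constants depending on $q$, this takes $O(q^{12\rho})$ pairings, each of which closes a cycle with probability $O(q^{12\rho}/N)$. The expected number of vertices whose ball is not a tree is thus $O(N^{0.48})$. The model produces a simple graph with probability bounded below \cite{Bollobas}, so Markov's inequality completes the proof.
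\end{proof}

\section{Limits of Recovery}\label{sec:limits}

We begin with the size of the error.

\begin{proposition}\label{prop:oracle}
Fix any set $S$ of $J$ vertices and any times $t_v$. For every method of estimating the terms in \eqref{eq:model}, there are $g$ and $\omega$ for which $\sum_x\|\hat f_x-f_x\|_2\ge\sqrt J\epsilon$.
\end{proposition}

\begin{proof}
Averaging over signs, we find $\eta_v=\pm1$ with $\|\sum_v\eta_vk_{v,t_v}\|_2\le\sqrt J$. The terms $f_v=\epsilon\eta_vk_{v,t_v}/\sqrt J$ and their negatives are both consistent with $f=0$. The two families are at distance $2\sqrt J\epsilon$ from each other.
\end{proof}

The remaining examples use a known common time $t$. We write $s=\sqrt q\,t$ and $n_t=\min_x\|e^{t\Delta}\delta_x\|_2$.

\begin{definition}
For $\epsilon>0$, the \emph{loss} $\mathcal L(J,D,t)$ is the infimum of all $L$ for which some map $f\mapsto\hat g$ achieves $\|\hat g-g\|_1\le L\sqrt J\epsilon/n_t$ whenever $g\in\Gamma_{J,D}$ and $\|f-e^{t\Delta}g\|_2\le\epsilon$.
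\end{definition}

By scaling, the loss does not depend on $\epsilon$. Theorem~\ref{thm:common} shows that
\begin{equation}\label{eq:upper}
\mathcal L(J,D_q,t)\le230\quad\text{if the girth is at least }25\rho,\ J\le q^{\rho/2}\text{ and }\kappa t\le\rho/20 .
\end{equation}
For lower bounds, let $z=g_0-g_1\neq0$ with $g_0,g_1\in\Gamma_{J,D}$. After scaling so that $\|e^{t\Delta}z\|_2=2\epsilon$, both signals are consistent with the same data, and one of them is estimated with error at least $\|z\|_1/2$. Also $e^{\kappa t}n_t\ge ce^{2s}(1+s)^{-3/4}$, by \eqref{eq:norms} and the density of $\mu$ near $2\sqrt q$. Hence
\begin{equation}\label{eq:twopoint}
\mathcal L(J,D,t)\ge\frac{n_t\|z\|_1}{\sqrt J\,\|e^{t\Delta}z\|_2}\ge\frac{c\,e^{2s}}{(1+s)^{3/4}}\cdot\frac{\|z\|_1}{\sqrt J\,\|e^{tA}z\|_2}.
\end{equation}

\subsection{Separation, sparsity and time}

For $q\ge 64$, the next result and \eqref{eq:upper} show that the loss jumps from bounded to exponential when the separation drops from three to two.

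\begin{theorem}\label{thm:two}
Let $G$ have girth at least $25\rho$, let $\kappa t\le\rho/20$ and $s\ge1$. Then $J=2q^{\lfloor s\rfloor}$ satisfies $J\le q^{\rho/2}$ and $\mathcal L(J,2,t)\ge c\,e^{s/2}$.
\end{theorem}

\begin{proof}
Let $n=\lfloor s\rfloor$. As $2\sqrt q\le\kappa$, we have $n\le\rho/40$, which gives the bound on $J$. Fix a vertex $o$ and put $z=(2\sqrt q-A)^n\delta_o$. The restrictions of $z$ to even and to odd distances from $o$ are each $2$-separated. Each has at most $(q+1)q^{n-1}/(1-q^{-2})\le J$ nonzero values. Since $|z|=1$ on the sphere of radius $n$, we have $\|z\|_1\ge q^n$.

The vector $p_t(A)z$ has the same norm in $G$ as in $\mathbb T$. Applying Lemma~\ref{lem:tail} in both graphs with $M=(4\sqrt q)^n$ gives
$$
\|e^{tA}z\|_2\le\max_{\lambda\le2\sqrt q}(2\sqrt q-\lambda)^ne^{t\lambda}+2\tau(4\sqrt q)^n\le e^{2s}\Big(\frac n{et}\Big)^n+q^{n/2}\le2q^{n/2}e^{2s-n}.
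$$
By \eqref{eq:twopoint}, the loss is at least $ce^n(1+s)^{-3/4}$, and the claim follows.
\end{proof}

Next we show that the restriction on $J$ is needed. The example starts from two glued trees, as do the localized eigenvectors of Ganguly and Srivastava \cite{GS}. We raise the girth by passing to a common cover, as in \cite{AG}.

\begin{theorem}\label{thm:many}
For all $q\ge2$, $\gamma\ge3$ and odd $D\ge3$, there are a $(q+1)$-regular graph of girth at least $\gamma$ and a number $J\le8q^\gamma$ such that for all $t\ge0$,
$$
\mathcal L(J,D,t)\ge\frac c{(1+s)^{3/4}}\exp\Big(\frac{8s}{(D+1)^2}\Big).
$$
\end{theorem}

\begin{proof}
Write $D=2\ell+1$. Take two copies of the ball of radius $\ell$ in $\mathbb T$, with centers $o_+$ and $o_-$, and join each leaf to its copy by $q$ parallel edges. The result $G_0$ is a bipartite $(q+1)$-regular multigraph.

By Erd\H os and Sachs \cite{ES}, there is a $(q+1)$-regular graph of girth at least $\gamma$ with at most $4\sum_{i=1}^{\gamma-2}q^i\le2q^\gamma$ vertices. Let $H$ be its bipartite double cover. By K\H onig's theorem, $G_0$ and $H$ have proper edge colorings with $q+1$ colors. On pairs of vertices, join $(x,y)$ to $(x',y')$ whenever $xx'$ and $yy'$ are edges of the same color. A component $G$ of this graph covers $G_0$ and a component of $H$, so its girth is at least $\gamma$.

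Let $z$ be the pullback of $\delta_{o_+}-\delta_{o_-}$ to $G$, and let $J\le8q^\gamma$ be the size of its support. In $G_0$, a nontrivial non-backtracking walk that starts and ends in $\{o_+,o_-\}$ has length at least $2\ell+1$. Hence $z\in\Gamma_{J,D}$.

The functions on $G_0$ that are radial on each ball and change sign when the balls are exchanged form an invariant subspace. On it, $A$ is a Jacobi matrix of size $\ell+1$ with off-diagonal entries $\sqrt{q+1},\sqrt q,\dots,\sqrt q$ and diagonal $0,\dots,0,-q$. Replacing $-q$ by $0$, and then $\sqrt{q+1}$ by $\sqrt{2q}$, can only increase the largest eigenvalue. The resulting matrix is a multiple of the Jacobi matrix for Chebyshev polynomials of the first kind, and its largest eigenvalue is $2\sqrt q\cos\frac\pi{2\ell+2}$. Therefore
$$
\|e^{tA}z\|_2\le\sqrt J\exp\Big(2s\cos\frac\pi{D+1}\Big),\qquad\|z\|_1=J .
$$
Now use \eqref{eq:twopoint} and $1-\cos x\ge4x^2/\pi^2$ on $[0,\pi/2]$.
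\end{proof}

With this many sources, a bounded loss thus requires $D\gtrsim\sqrt{s/\log s}$ for large $s$. The next observation shows that for fixed $q$, the range of times in \eqref{eq:upper} has the right order on the graphs of \cite{LPS}.

\begin{proposition}
On a Ramanujan graph with $N$ vertices, $\mathcal L(1,D,t)\ge N^{-1/2}e^{(\sqrt q-1)^2t}$ for all $D$ and $t$.
\end{proposition}

\begin{proof}
Heat kernels have total mass one, so $n_t\ge N^{-1/2}$. The vector $z=\delta_x-\delta_y$ is orthogonal to the constants, so $\|e^{t\Delta}z\|_2\le\sqrt2\,e^{-(\sqrt q-1)^2t}$. Apply the first inequality in \eqref{eq:twopoint}.
\end{proof}

\subsection{Certificates generated on the support}

The exact certificates in \cite{BM} have the form $h=e^{t\Delta}a$ with $a$ supported in $S$. They interpolate the signs of $g$ and satisfy $\|h\|_\infty=1$. We show that sharper heat kernel estimates cannot make this form yield Theorem~\ref{thm:common}.

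\begin{proposition}
Let $G$ have girth at least $25\rho$, let $\kappa t\le\rho/20$, and let $\ell\le s/30$ be an integer larger than an absolute constant. Then there is $S\in\mathcal G_{J,2\ell}$ with $J\le q^{\rho/2}$ such that $\|h\|_\infty>1$ whenever $h=e^{t\Delta}a$, $a$ is supported in $S$, and $h=1$ on $S$.
\end{proposition}

\begin{proof}
Fix a vertex $o$ and put $r=4\ell$. For each vertex at distance $r-\ell+1$ from $o$, choose one descendant at distance $r$ from $o$. The resulting set $S$ is $2\ell$-separated and has $J=(q+1)q^{3\ell}\le q^{\rho/2}$ points. For $\ell\le j\le r$, at most $q^{j-\ell+1}$ of them are at distance $2j$ from a given one.

Let $\theta(j)=\int e^{t\lambda}\phi_j\,d\mu$ be the kernel of $e^{tA}$ on $\mathbb T$. By counting walks and Lemma~\ref{lem:tail},
$$
\theta(d(x,y))\le u_{x,t}(y)\le\theta(d(x,y))+\tau .
$$
Also $\theta(0)\ge1$ and $\theta(2j)\le(2j+1)q^{-j}\theta(0)$. So the matrix of $e^{tA}$ on $S$ is $\theta(0)(I+B)$, where $B$ has nonnegative entries and row sums at most $(r+1)^2q^{1-\ell}+J\tau\le1/4$. The Neumann series shows that all entries of $(I+B)^{-1}\mathbf 1$ are at least $2/3$. Thus
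$$h(o)\ge\tfrac23J\,\theta(r)/\theta(0).$$

It remains to bound this ratio. Let $I_j$ be the modified Bessel function of order $j$ evaluated at $2s$. Comparing $\mu$ with the semicircle law gives $\theta(0)\le6I_1/s$. On radial functions in $\mathbb T$, the operator $A$ is the Jacobi matrix with off-diagonal entries $\sqrt{q+1},\sqrt q,\sqrt q,\dots$. Comparing its powers with walks on a half-line gives
$$
\theta(r)\ge q^{-r/2}(I_r-I_{r+2})=q^{-r/2}\,\frac{r+1}s\,I_{r+1}.
$$
The recurrence $I_j=I_{j+2}+\frac{j+1}sI_{j+1}$ and the inequality $I_{j+2}\le I_{j+1}$ yield $I_j\le\frac76I_{j+1}\le q^{1/4}I_{j+1}$ for $j\le r$. Hence $\theta(r)/\theta(0)\ge\frac{r+1}6q^{-3\ell}$, and $h(o)\ge(r+1)(q+1)/9>1$.
\end{proof}

We have not optimized the numerical constants. In particular, we do not determine the smallest sufficient separation for $q<64$, or the best exponent in the bound on $J$.

\end{document}
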